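\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\spn}{\operatorname{span}}

\title{Optimal demodulation in a given number of rounds\\
for orthogonally invariant CDMA systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest error that a demodulator can reach in $t$ rounds of matrix--vector multiplication in a large code division multiple access (CDMA) system. The symbols are i.i.d.\ and bounded, and the noise is Gaussian. The cross-correlation matrix has a Haar-distributed eigenbasis and bounded eigenvalues with a limiting spectrum, on which they lie exactly if it is finitely supported. The number $t$ is fixed. The number of multiplications per round may be a small multiple of the number of users, and computation between rounds is unrestricted. The optimum is the error of a scalar Gaussian channel. Its signal-to-noise ratio is the Stieltjes continued fraction of the spectrum, with the $k$th level evaluated at the precision reached $k$ rounds earlier. An explicit algorithm with at most $t$ multiplications per round attains it. One multiplication per round is enough for the spectra of independent sequences, of tight frames, and of the three-point example of Takeda, Uda and Kabashima, but not for every spectrum.
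\end{abstract}

\section{Introduction}

Statistical mechanics has given communication theory both formulas for the performance of ideal receivers and mean field iterations that approach this performance. The cost of such an iteration is dominated by multiplications with the channel matrix, and its delay by the number of rounds in which these must be carried out one after another. A basic question is therefore how small the error can be after $t$ rounds.

For the basic CDMA model of Tanaka \cite{Tanaka}, in which the signature sequences are independent, the answer is known. Kabashima's algorithm \cite{Kabashima}, now called approximate message passing (AMP), follows a scalar recursion \cite{BM}. Celentano, Montanari and Wu \cite{CMW} and Montanari and Wu \cite{MW} proved that no first order method with Lipschitz updates does better in the same number of iterations.

Designed sequences are not independent. Takeda, Uda and Kabashima \cite{TUK} proposed to describe them by the eigenvalue spectrum of the cross-correlation matrix, taking the eigenbasis to be Haar distributed. They derived a replica formula, whose matched case is proved at high temperature in \cite{LFSW}. They also gave a heuristic iteration and left open the search for better ones. Orthogonal and vector AMP \cite{MaPing,RSF} reach a solution of their equations, but invert a matrix at each step. Convolutional AMP \cite{CAMP} and memory AMP \cite{MAMP} use only multiplications, but have not been shown to be the fastest methods that do so. For spiked matrices, Dudeja, Liu and Ma \cite{DLM} proved optimality at each iteration, where one iteration may apply a general function of the matrix; multiplications are then not counted. When they are counted, the optimum for a general spectrum was, to our knowledge, known only among linear receivers, where it is a convergent of a continued fraction \cite{HonigXiao,LH}.

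The purpose of this paper is to find the optimum among all receivers. We work in the model of \cite{TUK}, with bounded i.i.d.\ symbols and a bounded spectrum as specified in the next section. We fix $t$ and let the number $K$ of users grow. Theorem~\ref{th:lower} bounds the error of every detector that uses $t$ rounds of up to $cK$ multiplications, for a small $c>0$. Theorem~\ref{th:alg} gives an algorithm that attains the bound with at most $t$ multiplications per round. The answer is the delayed continued fraction (\ref{main}), which has the AMP recursion and the linear theory as its two extreme cases. We also obtain the exact rate of convergence as $t$ grows. Finally, we show that for some spectra one multiplication per round cannot be optimal, unlike in the basic model.

Several tools come from earlier work. The lower bound uses orthogonalized queries as in \cite{MW}, truncated likelihood ratios as in \cite{SER}, and confinement to a block Krylov space as in \cite{Chewi}. The analysis of the algorithm uses the conditioning method of \cite{BM,RSF} and nested error covariances as in \cite{LM}.

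\section{Modeling}

The base station receives
\[
r=Sb+\sigma\eta .
\]
Here $S$ is the $N\times K$ matrix of signature sequences, $\eta$ is standard Gaussian, $\sigma>0$, and $K/N\to\beta\in(0,\infty)$. The matrix, the symbols and the noise are independent. We assume the following throughout.

\begin{itemize}
\item[(A1)] The symbols $b_1,\dots,b_K$ are independent copies of a bounded variable $X$ with mean $0$ and variance $1$. The \emph{binary case} is $X=\pm1$.
\item[(A2)] $R=S^TS=ODO^T$, where $O$ is Haar distributed on the orthogonal group and $D$ is a deterministic diagonal matrix with entries in $[0,\bar\lambda]$. Their empirical distribution converges weakly to a law $\rho$ that is not a point mass. If $\rho$ has finite support, the entries of $D$ lie in that support.
\end{itemize}
A random $D$ independent of $O$ is handled by conditioning. We write $S=U\Sigma O^T$, with $U$ orthogonal and $\Sigma$ rectangular diagonal.

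A \emph{detector of depth $t$ and width $M$} is given the matched filter output $S^Tr$. In each of $t$ rounds it submits at most $M$ vectors and receives their products with $R$. It then outputs an estimate $\hat b$. All its choices are arbitrary measurable functions of what it has received, of the model parameters including $D$, and of private randomness. The iteration of \cite[Eq.~(12)]{TUK} has width one. Unfolded neural networks are included if they access the channel in this way and their weights do not depend on the realized matrix.

If $U$ is also Haar distributed and independent of $O$, we allow \emph{two-sided} detectors as well. These are given $r$ and begin with at most $M$ products with $S^T$. Each round then consists of at most $M$ products with $S$, followed by at most $M$ products with $S^T$.

The symbols enter the answer through the scalar channel $h=\gamma X+\sqrt\gamma\,g$. Here and below, $g$ with any index denotes a standard Gaussian variable or vector. Put
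\[
f_\gamma(h)=\E[X\mid h],\qquad
\chi(\gamma)=\E\big(X-f_\gamma(h)\big)^2>0,\qquad
\theta(\gamma)=\frac1{\chi(\gamma)}-\gamma .
\]
In the binary case $f_\gamma=\tanh$, and the least bit error rate is $P_b(\gamma)=\PP(g>\sqrt\gamma)$. One has $f_\gamma'(h)=\operatorname{Var}(X\mid h)$ and $\chi'(\gamma)=-\E f_\gamma'(h)^2$ \cite{GWSV}. Hence $\theta(0)=1$ and $\theta'=\operatorname{Var}(f'_\gamma(h))/\chi^2$. This is positive for $\gamma>0$, since the bounded, strictly increasing function $f_\gamma$ cannot have a constant derivative.

The spectrum enters through its Stieltjes coefficients \cite{Chihara}. Let $P_k$ and $\Phi_k$ be the monic orthogonal polynomials of $\rho(d\lambda)$ and $\lambda\rho(d\lambda)$, and put
\[
u_k=\frac{\int\lambda\Phi_k^2\,d\rho}{\int P_k^2\,d\rho},\qquad
v_k=\frac{\int P_{k+1}^2\,d\rho}{\int\lambda\Phi_k^2\,d\rho}.
\]
Thus $u_0>0$ is the mean of $\rho$ and $u_0v_0>0$ is its variance. Expanding each family in the other gives, with $\Phi_{-1}=0$,
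\begin{equation}\label{poly}
P_k=\Phi_k+v_{k-1}\Phi_{k-1},\qquad \lambda\Phi_k=P_{k+1}+u_kP_k .
\end{equation}
If $\rho$ has finite support, the sequence $u_0,v_0,u_1,v_1,\dots$ reaches zero. We then set all later terms to zero and continue the polynomials by (\ref{poly}); the later ones have norm zero. In all cases
\[
\int P_k^2\,d\rho=N_k:=\prod_{i<k}u_iv_i,\qquad \int\lambda\Phi_k^2\,d\rho=u_kN_k .
\]
Let $\pi_k,\varphi_k$ be the normalized versions of $P_k,\Phi_k$, taken to be zero when the norm is zero. Then $\lambda\varphi_k=\sqrt{u_k}\,\pi_k+\sqrt{v_k}\,\pi_{k+1}$ in $L^2(\rho)$, and so $u_k+v_k\le\bar\lambda$.

\section{Analysis}

Starting from $\theta_{-1}=1$ and $\gamma_{k,-1}=0$, define for $k\ge0$
\begin{equation}\label{rec}
\chi_{k,n}=\frac1{\theta_n+\gamma_{k,n}},\qquad
\gamma_{k,n}=\frac{u_k}{\sigma^2+v_k\chi_{k+1,n-1}},\qquad
\gamma_n=\gamma_{0,n},\qquad \theta_n=\theta(\gamma_n).
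\end{equation}
Written out, this is
\begin{equation}\label{main}
\gamma_t=\cfrac{u_0}{\sigma^2+\cfrac{v_0}{\theta_{t-1}+\cfrac{u_1}{\sigma^2+\cfrac{v_1}{\theta_{t-2}+\ \ddots\ +\cfrac{u_t}{\sigma^2+v_t}}}}} .
\end{equation}
By induction, $\gamma_{k,n}$ is nondecreasing in $n$, and $\gamma_n$ and $\theta_n$ are strictly increasing. We shall show that no detector of depth $t$ beats the scalar channel with parameter $\gamma_t$. Dividing $r$ and $S$ by $\sigma$ divides $u_k,v_k$ by $\sigma^2$ and leaves (\ref{rec}) unchanged, so all proofs take $\sigma=1$.

\paragraph{Variational forms.}
For positive $\Theta_0,\dots,\Theta_{j+1}$, let $F_j(\Theta_1,\dots,\Theta_{j+1})$ be the value $G_0$ obtained from
\[
G_{j+1}=0,\qquad G_k=\frac{u_k}{1+v_k/(\Theta_{k+1}+G_{k+1})}.
\]
It is continuous and nondecreasing in each argument, and $\gamma_t=F_t(\theta_{t-1},\dots,\theta_0,1)$. Let $L$ be the $(j+2)\times(j+1)$ matrix, indexed from $0$, whose only nonzero entries are $L_{kk}=\sqrt{u_k}$ and $L_{k+1,k}=\sqrt{v_k}$. Then
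\begin{align}
\frac1{\Theta_0+F_j}&=\min_q\Big\{\sum_{k=0}^{j+1}\frac{(\delta_{k0}-(Lq)_k)^2}{\Theta_k}+|q|^2\Big\},\label{primal}\\
F_j&=\min_{\mu:\ \mu_0=1}\Big\{\sum_{k=1}^{j+1}\Theta_k\mu_k^2+|L^T\mu|^2\Big\}.\label{dual}
\end{align}
To get (\ref{primal}), minimize over $q_j,\dots,q_0$ in turn, using $\min_q\{(x-\sqrt u\,q)^2/\Theta+\tau q^2\}=x^2/(\Theta+u/\tau)$. The same minimum is the $(0,0)$ entry of $(\operatorname{diag}\Theta+LL^T)^{-1}$, so (\ref{dual}) is the Schur complement formula.

\paragraph{Detectors as explorations of the eigenbasis.}
Put
\[
\xi=O^Tb,\qquad y=U^Tr=\Sigma\xi+\eta',\qquad z_0=\Sigma^Ty .
\]
Then $S^Tr=Oz_0$, and $\eta'$ is standard Gaussian and independent of $(U,O,b)$.

An \emph{exploration} knows $y$ and builds orthonormal vectors $w_1,\dots,w_T$ together with their images $o_s=Ow_s$. Let $W_s$ and $V_s$ be the spans of the first $s$ vectors $w_i$ and $o_i$, respectively. In a \emph{forward} step it chooses $o_s\perp V_{s-1}$ and is told $w_s$. In a \emph{backward} step it chooses $w_s\perp W_{s-1}$ and is told $o_s$. The steps come in blocks of $M$. Backward block $0$ is first, followed by forward block $j$ and backward block $j$ for $j=1,\dots,t$. Thus $T=(2t+1)M$. The \emph{transcript} consists of $y$ and all the $w_s,o_s$.

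Every detector can be simulated by an exploration in which
\begin{equation}\label{krylov}
w_s\in W_{s-1}+\spn(z_0)+DW^{(j)}+\mathcal N\qquad\text{for $s$ in backward block $j$}.
\end{equation}
Here $W^{(j)}$ is the space $W_s$ at the end of forward block $j$, $W^{(0)}=\{0\}$, and $\mathcal N$ is a subspace of dimension $T+1$ that depends only on private randomness.

Indeed, block $0$ obtains $Oz_0$. To compute $Rx=ODO^Tx$, make a forward step along the component of $x$ orthogonal to the current $V_s$. This determines $O^Tx\in W^{(j)}$. In the next block, make a backward step along the new component of $DO^Tx$. Unused forward steps are filled arbitrarily, and unused backward steps are filled from $W_{s-1}+\mathcal N$.

For a two-sided detector, $U$ is independent of $(O,b,y)$. The exploration can therefore generate $U$ itself, one direction at a time, as it is needed. It needs $U$ on $y$ and on vectors of $\Sigma W^{(j)}$. It also needs $U^Tx$ for each $x$ to be multiplied by $S^T$, and generates the new component of $U^Tx$ by projecting a private Gaussian vector. So $U^Tx$ lies in the span of $y$, $\Sigma W^{(j)}$ and at most $T$ private vectors. Putting their images under $\Sigma^T$ into $\mathcal N$ gives (\ref{krylov}).

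From now on the private randomness is fixed. We write $\Pi_V$ and $\Pi_V^\perp$ for orthogonal projections, and use two standard facts.
\begin{itemize}
\item[(H)] If a Haar matrix is explored adaptively with the help of data independent of it, then, given the transcript, it is Haar conditioned on $Ow_i=o_i$. In particular, each answer is uniform on the unit sphere of the unexplored space. This follows from invariance by induction; see \cite{RSF}.
\item[(N)] Let $x\in\mathbb R^K$ have independent, centered, uniformly sub-Gaussian coordinates, and let $V$ be a fixed subspace. A $\frac12$-net of the unit sphere of $V$ gives $\PP(|\Pi_Vx|^2>\varepsilon K)\le5^{\dim V}e^{-c\varepsilon K}$.
\end{itemize}

\begin{lemma}\label{le:user}
For each $\varepsilon>0$ there is $c>0$ such that the following holds for large $K$ and all $\gamma\ge0$. Let $h=\gamma b+\sqrt\gamma\,g$, and let $\omega$ be independent of $(b,g)$. Let an estimate $\hat b$ and a subspace $V$ with $\dim V\le cK$ be functions of $(h,\omega)$. Then, with probability at least $1-e^{-cK}$, both $|\Pi_V^\perp b|^2$ and $|\hat b-b|^2$ are at least $K(\chi(\gamma)-\varepsilon)$, and in the binary case $\hat b$ has at least $K(P_b(\gamma)-\varepsilon)$ errors.
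\end{lemma}

\begin{proof}
Given $(h,\omega)$, the $b_i$ are independent and bounded, with means $m_i=f_\gamma(h_i)$. With $V'=V+\spn(m)$,
\[
|\Pi_V^\perp b|^2\ge|b-m|^2-|\Pi_{V'}(b-m)|^2 .
\]
Apply Hoeffding's inequality to the first term, and (N) conditionally to the second.

For the squared error, clip $\hat b$ to an interval containing the support of $X$. Given $(h,\omega)$, either loss is then a sum of independent bounded terms. Its mean is at least the sum of the posterior Bayes risks, which is a sum of i.i.d.\ bounded variables. Apply Hoeffding's inequality twice.
\end{proof}

Put $a_s=o_s\cdot b=w_s\cdot\xi$ and $E_s=|\Pi_{V_s}^\perp b|^2/K$. The data can be realized as
\[
y=\bar\lambda^{-1}\Sigma O^Th+(I-\Sigma\Sigma^T/\bar\lambda)^{1/2}g',\qquad h=\bar\lambda b+\bar\lambda^{1/2}g .
\]
So Lemma~\ref{le:user} with $\omega=(O,g')$ shows that, when $T/K$ is small,
\begin{equation}\label{apriori}
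E_T\ge E_*:=\chi(\bar\lambda)/2\quad\text{except with exponentially small probability.}
\end{equation}

\paragraph{Comparison with Gaussian channels.}
The next step replaces the Haar matrix by independent observations. For $\tilde a\in\mathbb Z^T$ put $\tilde E_s=1-K^{-1}\sum_{i\le s}\tilde a_i^2$. We consider only those $\tilde a$ with $\tilde E_T\ge E_*/2$, and define
\begin{equation}\label{alpha}
\alpha_s=\frac{\tilde a_s}{(K\tilde E_s\tilde E_{s-1})^{1/2}},\qquad\text{so that}\qquad
\alpha_s^2=\frac1{\tilde E_s}-\frac1{\tilde E_{s-1}} .
\end{equation}
The law $\QQ_{\tilde a}$ is as follows. The vector $b$ has its usual law, $\xi'$ is an independent standard Gaussian vector, and $y=\Sigma\xi'+\eta'$. The exploration makes its choices by the same rule as before. The answer at step $s$ is the unit vector along
\[
\Pi_{V_{s-1}}^\perp(\alpha_sb+g_s)\quad\text{(backward)},\qquad
\Pi_{W_{s-1}}^\perp(\alpha_s\xi'+g_s)\quad\text{(forward)},
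\]
where the $g_s$ are independent.

\begin{lemma}\label{le:compare}
There is a constant $C$ with the following property. For each small $\delta>0$ there is $c>0$ such that, if $T\le cK$ and $K$ is large, every event $\mathcal B$ determined by $b$ and the transcript satisfies
\[
\PP(\mathcal B)\le e^{-cK}+e^{C\delta K}\max_{\tilde a}\QQ_{\tilde a}(\mathcal B\cap\mathcal G_{\tilde a}).
\]
Here $\mathcal G_{\tilde a}$ is the event that, for all $0\le s\le T$, both $|\Pi_{V_s}^\perp b|^2/K$ and $|\Pi_{W_s}^\perp\xi'|^2/K$ are within $C\delta$ of $\tilde E_s$.
\end{lemma}

\begin{proof}
Constants $C$ depend only on $\bar\lambda$, $\beta$ and $E_*$. Take $c\le\delta^2/4$. Let $\varrho_n$ denote the length of a standard Gaussian vector in $\mathbb R^n$, and let $\psi$ denote the standard Gaussian density.

\emph{Smoothing.} Under the true law, take independent $\zeta\sim\mathcal N(0,I_T)$ and $\varrho_{K-T}$, and set
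\[
\xi'=\sum_s(a_s+\zeta_s)w_s+K^{-1/2}\varrho_{K-T}\,\Pi_{W_T}^\perp\xi .
\]
Let $\mathcal G$ be the event
\[
\big||b|^2-K\big|\le\delta K,\quad E_T\ge E_*,\quad
\sum_s(w_s\cdot\xi'-o_s\cdot b)^2\le\delta^2K,\quad
\Big|\frac{|\Pi_{W_T}^\perp\xi'|}{|\Pi_{V_T}^\perp b|}-1\Big|\le\delta .
\]
It is determined by $b$, $\xi'$ and the transcript. By (\ref{apriori}) and standard concentration, $\mathcal G\cap\{|\eta'|\le2\sqrt N\}$ fails with exponentially small probability. On this event $|\xi'-\xi|\le3\delta\sqrt K$, and hence
\begin{equation}\label{smooth}
\psi(y-\Sigma\xi)\le e^{C\delta K}\psi(y-\Sigma\xi').
\end{equation}

The true law has density $\psi(y-\Sigma\xi)$ with respect to the product measure in which $y$ is Lebesgue and $b,O,\zeta,\varrho_{K-T}$ keep their laws. Under that measure, condition on $b$ and the transcript. By (H), $\Pi_{W_T}^\perp\xi$ is uniform on a sphere of radius $(KE_T)^{1/2}$. So $\xi'$ has the conditional density
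\[
(2\pi)^{-K/2}E_T^{-(K-T)/2}\exp\Big(-\frac12\sum_s(w_s\cdot\xi'-a_s)^2-\frac{|\Pi_{W_T}^\perp\xi'|^2}{2E_T}\Big).
\]
On $\mathcal G$ the exponent is at most $-(1-\delta)^2K/2$, while $\big||\xi'|^2-K\big|\le C\delta K$. The density is therefore at most $e^{C\delta K}E_T^{-K/2}\psi(\xi')$. Together with (\ref{smooth}), this gives
\begin{equation}\label{null}
\PP(\mathcal B)\le e^{-cK}+e^{C\delta K}\,\E_{\QQ_0}\big[E_T^{-K/2}\,1_{\mathcal B\cap\mathcal G}\big].
\end{equation}
Here $\QQ_0$ is the law with $\tilde a=0$. By (H), it describes the exploration of a Haar matrix independent of $(b,\xi',y)$. In the rest of the proof, $a_s$ means $o_s\cdot b$.

\emph{Rounding.} Split $\mathcal G$ according to the integer point $\tilde a$ nearest to $a$. Since $|\tilde a-a|\le\delta\sqrt K$, the piece labeled $\tilde a$ lies in $\mathcal G_{\tilde a}$ and has $\tilde E_T\ge E_*/2$. As $|\tilde a|^2\le K$, the number of pieces is at most
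\[
e^{\delta K}\Big(\sum_{n\in\mathbb Z}e^{-\delta n^2}\Big)^T\le e^{2\delta K}
\]
when $c$ is small.

\emph{Change of measure.} Fix a piece. At step $s$, let $p_s$ be $\Pi_{V_{s-1}}^\perp b$ or $\Pi_{W_{s-1}}^\perp\xi'$, according as the step is backward or forward. Let $a_s'$ be the inner product of $p_s$ with the answer, and let $n=K-s+1$. In polar coordinates, the density of the answer under $\QQ_{\tilde a}$ relative to $\QQ_0$ is
\[
J_s=e^{-\alpha_s^2|p_s|^2/2}\,\E_{\varrho_n} e^{\alpha_sa_s'\varrho_n}.
\]
The relative entropy of the law of $\kappa\varrho_n$ with respect to that of $\varrho_n$ is $\frac n2(\kappa^2-1-2\log\kappa)$. Apply the Gibbs variational inequality with $\kappa_s=(\tilde E_{s-1}/\tilde E_s)^{1/2}$ and use $n\le K$:
\[
\log J_s\ge-\tfrac12\alpha_s^2|p_s|^2+\alpha_sa_s'\kappa_s\,\E\varrho_n-\tfrac K2(\kappa_s^2-1)+K\log\kappa_s .
\]
Replace $|p_s|^2$, $a_s'$ and $\E\varrho_n$ by $K\tilde E_{s-1}$, $\tilde a_s$ and $\sqrt K$. We have
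\[
\sum_s\alpha_s^2\le2/E_*,\qquad \kappa_s^2\le2/E_*,\qquad |a'-\tilde a|\le2\delta\sqrt K,\qquad |\E\varrho_n-\sqrt K|\le\delta\sqrt K .
\]
By Cauchy--Schwarz, the error summed over $s$ is thus at most $C\delta K$. After the replacement, the first three terms are $K(\kappa_s^2-1)$ times $-\frac12$, $1$ and $-\frac12$, and they cancel. The last term telescopes, so
\[
\prod_sJ_s\ge e^{-C\delta K}E_T^{-K/2}
\]
on the piece. Insert this in (\ref{null}) and sum over the pieces.
\end{proof}

\paragraph{The Krylov space.}
Fix $\tilde a$. Let $\Delta_i$ be the sum of $\alpha_s^2$ over forward block $i$, and put $\vartheta_j=1+\Delta_1+\dots+\Delta_j$, with $\vartheta_0=1$. Information that enters in round $i$ can be multiplied by $D$ only $j+1-i$ times by the end of round $j$. This is the origin of the delays in (\ref{main}).

\begin{lemma}\label{le:eigen}
For each $t$ and $\varepsilon>0$ there is $c>0$ such that the following holds for $T\le cK$, large $K$, all $\tilde a$ and $0\le j\le t$. With $\QQ_{\tilde a}$-probability at least $1-e^{-cK}$, the space $W$ reached at the end of backward block $j$ satisfies
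\[
\frac1K|\Pi_W^\perp\xi'|^2\ge\frac1{\vartheta_j+F_j(\vartheta_j,\dots,\vartheta_0)}-\varepsilon .
\]
\end{lemma}

\begin{proof}
Make a deterministic orthogonal change among the $M$ vectors $\alpha_s\xi'+g_s$ of forward block $i$. They become one vector $z_i=\sqrt{\Delta_i}\,\xi'+g^i$ and $M-1$ independent vectors of pure noise. Let $\mathcal N'$ be spanned by the images of $\mathcal N$ and of all these noise vectors under $I,D,\dots,D^t$. It has dimension at most $(t+1)(2T+1)$ and is independent of $(\xi',\eta',g^1,\dots,g^t)$.

Induction on (\ref{krylov}) gives $W\subset\mathcal K_j+\mathcal N'$, where $\mathcal K_j$ is spanned by
\begin{equation}\label{gens}
\varphi_k(D)z_0\quad(0\le k\le j),\qquad
\pi_k(D)z_i\quad(1\le i\le j,\ 0\le k\le j+1-i).
\end{equation}
Polynomials of norm zero are omitted, which the last clause of (A2) permits.

Consider the Gram matrix, divided by $K$, of $\xi'$ and the vectors (\ref{gens}) after projecting out $\mathcal N'$. We claim that it is within any fixed tolerance of the Gram matrix of the scalar model
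\[
\lambda\sim\rho,\qquad z_0=\lambda\xi'+\sqrt\lambda\,g^0,\qquad z_i=\sqrt{\Delta_i}\,\xi'+g^i ,
\]
except with exponentially small probability. Before the projection this is Bernstein's inequality, and (N) controls the effect of the projection. Both bounds are uniform in $\Delta_i\le2/E_*$.

In the scalar model the noise parts of the generators are orthonormal and independent of $\xi'$. Their Gram matrix is therefore at least the identity. So the least squares residual depends uniformly continuously on the Gram matrix, and it suffices to compute it in the scalar model. With coefficients $q_k$ and $q_{ik}$ on the two families in (\ref{gens}), the squared error is
\begin{equation}\label{ls}
\sum_{k=0}^{j+1}\Big(\delta_{k0}-(Lq)_k-\sum_i\sqrt{\Delta_i}\,q_{ik}\Big)^2+|q|^2+\sum_{i,k}q_{ik}^2 .
\end{equation}
Minimizing over the $q_{ik}$ leaves (\ref{primal}) with $\Theta_0=\vartheta_j$ and $\Theta_k=\vartheta_{j+1-k}$ for $k\ge1$.
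\end{proof}

We can now state the main result.

\begin{theorem}\label{th:lower}
Assume (A1) and (A2). For every $t\ge0$ and $\varepsilon>0$ there is $c>0$ such that, for large $K$, every detector of depth $t$ and width at most $cK$ satisfies
\[
\PP\big(K^{-1}|\hat b-b|^2\le\chi(\gamma_t)-\varepsilon\big)\le e^{-cK}.
\]
In the binary case, the probability that its fraction of wrong bits is at most $P_b(\gamma_t)-\varepsilon$ is also at most $e^{-cK}$. The same holds for two-sided detectors when $U$ is Haar distributed and independent of $O$.
\end{theorem}

\begin{proof}
Fix $\varepsilon'>0$ and take $C\delta\le\varepsilon'$ in Lemma~\ref{le:compare}. For a given $\tilde a$, let $\Gamma_j$ be the sum of $\alpha_s^2$ over backward blocks $0,\dots,j$. By (\ref{alpha}), $1/\tilde E_s$ equals $\vartheta_j+\Gamma_{j-1}$ at the end of forward block $j$. It equals $\vartheta_j+\Gamma_j$ at the end of backward block $j$.

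Under $\QQ_{\tilde a}$, the transcript up to the end of forward block $j$ depends on $b$ only through the earlier vectors $\alpha_sb+g_s$. After an orthogonal change, these amount to one observation with parameter $\Gamma_{j-1}$ and independent noise. Apply Lemmas~\ref{le:user} and~\ref{le:eigen} with tolerance $\varepsilon'$. They give $c_1>0$, independent of $\delta$ and $\tilde a$, such that $\QQ_{\tilde a}(\mathcal G_{\tilde a})\le e^{-c_1K}$ unless
\[
\frac1{\vartheta_j+\Gamma_{j-1}}\ge\chi(\Gamma_{j-1})-2\varepsilon'\quad(1\le j\le t)
\]
and
\[
\frac1{\vartheta_j+\Gamma_j}\ge\frac1{\vartheta_j+F_j(\vartheta_j,\dots,\vartheta_0)}-2\varepsilon'\quad(0\le j\le t).
\]
These are conditions on $\tilde a$ alone. Since all $\vartheta_j,\Gamma_j$ are at most $2/E_*$, they imply
\begin{equation}\label{ineq}
\vartheta_j\le\theta(\Gamma_{j-1})+C'\varepsilon',\qquad
\Gamma_j\le F_j(\vartheta_j,\dots,\vartheta_0)+C'\varepsilon' .
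\end{equation}
The functions $\theta$ and $F_j$ are continuous and monotone. So induction on $j$ gives $\Gamma_t\le\gamma_t+o(1)$ as $\varepsilon'\to0$. Choose $\varepsilon'$ so that $\chi(\Gamma_t)\ge\chi(\gamma_t)-\varepsilon/2$, and likewise for $P_b$.

Let $\mathcal B$ be the event in the theorem. If the conditions hold, Lemma~\ref{le:user} with parameter $\Gamma_t$ gives $\QQ_{\tilde a}(\mathcal B)\le e^{-c_1K}$, after decreasing $c_1$. Thus $\QQ_{\tilde a}(\mathcal B\cap\mathcal G_{\tilde a})\le e^{-c_1K}$ for every $\tilde a$. Finally, take $C\delta\le c_1/2$, take $c$ small, and apply Lemma~\ref{le:compare}.
\end{proof}

The next section shows that this bound is attained. Before that, we make three observations about (\ref{main}).

First, $\gamma_t$ depends only on the first $2t+2$ moments of the spectrum. If all $\theta_n$ are replaced by $1$, their value for Gaussian symbols, (\ref{main}) becomes the ordinary convergent that describes the best linear multistage receiver \cite{HonigXiao,LH}. The whole benefit of nonlinear processing is to raise $1$ to $\theta_{t-k}$ at level $k$.

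Second, the formula gives the limit of the optimal performance and its exact rate of convergence. Here $t\to\infty$ is taken after $K\to\infty$.

\begin{proposition}\label{pr:rate}
The sequence $\gamma_t$ increases to the least solution $\gamma_\infty\ge0$ of
\begin{equation}\label{fixed}
\chi(\gamma)=\int\frac{\rho(d\lambda)}{\theta(\gamma)+\lambda/\sigma^2}.
\end{equation}
With $\chi,\theta,\theta'$ evaluated at $\gamma_\infty$, put
\[
A_k=\Big(\frac1\chi\int\frac{\pi_k(\lambda)\,\rho(d\lambda)}{\theta+\lambda/\sigma^2}\Big)^2,\qquad
x_*=\sup\Big\{x>0:\ \theta'\sum_{k\ge1}A_kx^k\le1\Big\}.
\]
Then $\limsup_{t\to\infty}(\gamma_\infty-\gamma_t)^{1/t}=1/x_*$.
\end{proposition}

\begin{proof}
For constant arguments $\Theta$, (\ref{primal}) reads
\[
\frac1{\Theta+F_j(\Theta,\dots,\Theta)}=\min_{\deg p\le j}\int\Big(\frac{(1-\lambda p)^2}\Theta+\lambda p^2\Big)d\rho .
\]
By polynomial approximation, this decreases to $\int(\Theta+\lambda)^{-1}d\rho=:1/(\Theta+F_\infty(\Theta))$. Equation (\ref{fixed}) says that $\gamma=F_\infty(\theta(\gamma))$. For $t\ge j$, monotonicity gives
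\begin{equation}\label{sandwich}
F_j(\theta_{t-1},\dots,\theta_{t-j-1})\le\gamma_t\le F_\infty(\theta_{t-1}).
\end{equation}
The sequence $\gamma_t$ is increasing and bounded by $u_0$. Letting $t\to\infty$ and then $j\to\infty$ shows that its limit solves (\ref{fixed}). The upper bound in (\ref{sandwich}) shows by induction that $\gamma_t$ lies below every solution.

For the rate, expand $(\theta+\lambda)^{-1}$ as $\sum\mu_k\pi_k$ in $L^2(\rho)$ and as $\sum q_k\varphi_k$ in $L^2(\lambda\rho)$. Then $\mu_0=\chi$ and $A_k=\mu_k^2/\chi^2$. Moreover,
\[
q_k=\sqrt{u_k}\,\mu_k+\sqrt{v_k}\,\mu_{k+1},\qquad
\delta_{k0}-\sqrt{u_k}\,q_k-\sqrt{v_{k-1}}\,q_{k-1}=\theta\mu_k,
\]
with $q_{-1}=0$, and $\chi=\theta\sum\mu_k^2+\sum q_k^2$. Insert $(\mu_k/\chi)_{k\le t+1}$ in (\ref{dual}), and insert $(q_k)_{k\le t}$ in (\ref{primal}) with $\Theta_0=\theta$. For $\ell_t=\gamma_\infty-\gamma_t>0$ we obtain
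\[
\sum_{k=1}^tA_k(\theta-\theta_{t-k})\le\ell_t\le
\sum_{k=1}^tA_k(\theta-\theta_{t-k})\frac\theta{\theta_{t-k}}+C(A_t+A_{t+1}).
\]
The upper bound uses $(\theta+\gamma_t)^{-1}-\chi\ge\chi^2\ell_t$.

Now $(\theta-\theta_j)/\ell_j\to\theta'$. Write $A(x)=\sum_{k\ge1}A_kx^k$ and take $\varepsilon$ small. If $\theta'A(x)<1$, each partial sum $Z$ of $\sum\ell_tx^t$ satisfies $Z\le(\theta'+\varepsilon)A(x)Z+\mathrm{const}$, so the series converges. If $\theta'A(x)>1$, then for large $j$
\[
\sum_{t>j}\ell_tx^t\ge(\theta'-\varepsilon)A(x)\sum_{t\ge j}\ell_tx^t ,
\]
so the series diverges. Its radius of convergence is therefore $x_*$.
\end{proof}

In terms of the function $G$ of \cite{TUK}, equation (\ref{fixed}) reads $\gamma=2\sigma^{-2}G'(-\chi(\gamma)/\sigma^2)$. This is their saddle point equation when the assumed noise variance is correct.

Third, in general the bound cannot be reached with a single multiplication per round.

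\begin{proposition}\label{pr:width}
Suppose that $u_2>0$ and $v_1\ne v_2$. There is $\varepsilon_0>0$ such that, for detectors of depth $2$ with one product with $R$ per round, Theorem~\ref{th:lower} holds with $\gamma_2-\varepsilon_0$ in place of $\gamma_2$.
\end{proposition}

\begin{proof}
Work under $\QQ_{\tilde a}$ with $M=1$. In the eigenbasis, the first submitted vector has the form $pz_0+p'z_1$. Consider the end of backward block $j\in\{1,2\}$. Modulo $\mathcal N'$, every vector of $W$ lies in $\mathcal K_j$, and its pair of coefficients of $(D^jz_0,D^jz_1)$ is a multiple of $(p,p')$.

We compare this with the minimizer of (\ref{ls}). Put $\mu_k=(\delta_{k0}-(Lq)_k)/\Theta_k$. The optimality conditions are $q=L^T\mu$ and $q_{ik}=\sqrt{\Delta_i}\,\mu_k$. Since $\Theta_{j+1}=1$, they give
\[
\mu_{j+1}=-\sqrt{v_j}\,q_j,\qquad q_j=\frac{\sqrt{u_j}\,\mu_j}{1+v_j}.
\]
Also $\mu_j\ne0$. Otherwise $\mu_{j+1}=0$, and the tridiagonal system $(\operatorname{diag}\Theta+LL^T)\mu=(\delta_{k0})_k$ would force $\mu=0$, which does not solve it. The optimal pair of coefficients is therefore
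\[
\mu_jN_j^{-1/2}\big((1+v_j)^{-1},\sqrt{\Delta_1}\big)\ne0 .
\]

Suppose that $(\vartheta_1,\vartheta_2)$ is in a small fixed neighborhood of $(\theta_0,\theta_1)$. Then $\Delta_1$ is bounded away from zero, and the optimal pairs for $j=1$ and $j=2$ are not parallel. So the span of $(p,p')$ misses one of them by a fixed distance. The Gram matrix in Lemma~\ref{le:eigen} is bounded below. On the same concentration event, the bound of that lemma therefore improves by a fixed amount for $j=1$ or for $j=2$. The second inequality of (\ref{ineq}) improves accordingly.

The function $\theta$ is strictly increasing, and $F_2$ is strictly increasing in its first two arguments. So either improvement gives $\Gamma_2\le\gamma_2-\varepsilon_0$ for small $\varepsilon'$. Outside the neighborhood, (\ref{ineq}) forces a fixed shortfall in $\vartheta_1$ or $\vartheta_2$, with the same conclusion. The proof of Theorem~\ref{th:lower} now applies.
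\end{proof}

For instance, the uniform spectrum on $[0,2]$ has $v_1=2/5$ and $v_2=3/7$.

\section{Computationally feasible demodulation algorithm}

The recursion (\ref{rec}) suggests running one mean field iteration for each level $k$ of the continued fraction, with each level feeding the one above it. Start from $a_{k,-1}=0\in\mathbb R^N$ and $h_{k,-1}=m_{k,-1}=x_{-1}=0\in\mathbb R^K$. For $n\ge0$ set
\begin{equation}\label{alg}
\begin{aligned}
a_{k,n}&=\frac{r-Sm_{k+1,n-1}+v_k\chi_{k+1,n-1}\,a_{k+1,n-1}}{\sigma^2+v_k\chi_{k+1,n-1}},\\
h_{k,n}&=S^Ta_{k,n}+\gamma_{k,n}\,m_{k+1,n-1},\\
x_n&=\frac1{\theta_n}\Big(\frac{f_{\gamma_n}(h_{0,n})}{\chi(\gamma_n)}-h_{0,n}\Big),\\
m_{k,n}&=\chi_{k,n}\,(\theta_nx_n+h_{k,n}).
\end{aligned}
\end{equation}
The function $f_{\gamma_n}$ acts on each coordinate, and it is used only at level $0$. The vector $x_n$ is the extrinsic estimate of \cite{MaPing,RSF}.

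It is enough to keep $S^Ta_{k,n}$, so (\ref{alg}) uses only $S^Tr$ and products with $R$. To obtain $h_{0,t}$, round $n$ must treat the levels $k=0,\dots,t-n$. The algorithm is thus a detector of depth $t$ and width at most $t$, with $t(t+1)/2$ products in all. If $(u_k,v_k)$ is the same for all $k\ge k_0$, where $k_0\ge1$, these levels coincide and width $k_0$ is enough.

\begin{theorem}\label{th:alg}
Assume (A1) and (A2), and fix $t$. The empirical distribution of the coordinates of $(b,h_{0,t})$ converges in probability, in the quadratic Wasserstein distance, to the law of $(X,\gamma_tX+\sqrt{\gamma_t}\,g)$. In particular, the mean square error of $f_{\gamma_t}(h_{0,t})$ tends to $\chi(\gamma_t)$. In the binary case, the bit error rate of $\operatorname{sign}(h_{0,t})$ tends to $P_b(\gamma_t)$.
\end{theorem}

\begin{proof}
Put $e_n=b-x_n$ and $\nu^t=h_{0,t}-\gamma_tb$.

\emph{Expansion of the error.} Write $\gamma^t_k=\gamma_{k,t-k}$, $\chi^t_k=\chi_{k,t-k}$ and $\tau^t_k=1+v_k\chi^t_{k+1}$, so that $\gamma_k^t=u_k/\tau_k^t$. For the moment fix $t$ and abbreviate
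\[
\nu_k=h_{k,t-k}-\gamma_k^tb,\qquad d_k=S^Ta_{k,t-k},\qquad \hat e_k=b-m_{k,t-k}.
\]
Then (\ref{alg}) becomes
\[
\nu_k=d_k-\gamma^t_k\hat e_{k+1},\qquad
\tau^t_kd_k=R\hat e_{k+1}+S^T\eta+v_k\chi^t_{k+1}d_{k+1},\qquad
\hat e_k=\chi^t_k(\theta_{t-k}e_{t-k}-\nu_k).
\]
Define $\Omega^t_k=P_k(R)\nu_k-v_{k-1}\Phi_{k-1}(R)d_k$, so that $\Omega_0^t=\nu^t$ and $\Omega^t_{t+1}=0$. The first relation in (\ref{poly}) gives $\Omega^t_k=\Phi_k(R)d_k-\gamma^t_kP_k(R)\hat e_{k+1}$. The second then gives
\begin{equation}\label{omega}
\tau^t_k\,\Omega^t_k=\Phi_k(R)S^T\eta+\chi^t_{k+1}\Big(\theta_{t-k-1}P_{k+1}(R)e_{t-k-1}-\Omega^t_{k+1}\Big).
\end{equation}
Thus $O^T\nu^t$ is a deterministic linear combination of the vectors $\Phi_k(D)\Sigma^T\eta'$ and $P_{k+1}(D)O^Te_{t-k-1}$, for $0\le k\le t$.

\emph{Induction.} We prove the following statements in the order $(\mathrm{II}_{-1}),(\mathrm I_0),(\mathrm{II}_0),(\mathrm I_1),\dots$. Convergence is meant as in the theorem.
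\begin{itemize}
\item[$(\mathrm I_t)$] The coordinates of $(b,\nu^0,\dots,\nu^t)$ converge to $(X,Z_0,\dots,Z_t)$. The $Z_i$ are centered, jointly Gaussian and independent of $X$, with $\E Z_iZ_j=\gamma_{\min(i,j)}$.
\item[$(\mathrm{II}_t)$] The coordinates of $(\operatorname{diag}D,\Sigma^T\eta',O^Te_{-1},\dots,O^Te_t)$ converge to $(\lambda,\sqrt\lambda\,g,H_{-1},\dots,H_t)$. Here $\lambda\sim\rho$, and the $H_i$ are centered, jointly Gaussian and independent of $(\lambda,g)$, with $\E H_iH_j=1/\theta_{\max(i,j)}$.
\end{itemize}
Statement $(\mathrm{II}_{-1})$ holds because $O^Tb$ is uniform on a sphere of radius $|b|$.

Assume all statements up to $(\mathrm{II}_{t-1})$. Since $\int P_{k+1}d\rho=0$, we have $K^{-1}\nu^t\cdot e_i\to0$ for $i<t$. We claim that
\[
K^{-1}\Omega^s_k\cdot\Omega^t_k\to N_k\gamma^s_k\qquad(s\le t,\ k\le s+1).
\]
Both sides vanish for $k=s+1$. The three terms on the right of (\ref{omega}) involve distinct orthogonal polynomials or independent variables, so all cross terms vanish in the limit. By downward induction, $\tau^s_k\tau^t_k$ times the limit equals
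\[
u_kN_k+\chi^s_{k+1}\chi^t_{k+1}N_{k+1}\big(\theta_{s-k-1}+\gamma^s_{k+1}\big)
=u_kN_k\big(1+v_k\chi^t_{k+1}\big)=u_kN_k\tau^t_k .
\]
This proves the claim, and $k=0$ gives $K^{-1}\nu^s\cdot\nu^t\to\gamma_s$.

So far $O$ has been revealed only on $O^Te_{-1},\dots,O^Te_{t-1}$ and $O^T\nu^0,\dots,O^T\nu^{t-1}$. These vectors and $\eta'$ determine $O^T\nu^t$. Their limiting Gram matrix is block diagonal, and it is nonsingular because $\gamma_n$ and $\theta_n$ are strictly increasing. By the inner products just computed, the projection of $\nu^t$ on the revealed space is $\nu^{t-1}$ up to a vector of length $o(\sqrt K)$. Here $\nu^{-1}=0$ and $\gamma_{-1}=0$. Fact (H) now gives
\[
\nu^t=\nu^{t-1}+(\gamma_t-\gamma_{t-1})^{1/2}g+o(\sqrt K)
\]
in probability, with a new independent Gaussian vector $g$. This proves $(\mathrm I_t)$.

Next, $f_\gamma$ is Lipschitz, so $(\mathrm I_t)$ determines the limiting inner products of the $e_i$ and $\nu^j$. Put $\hat X_i=f_{\gamma_i}(\gamma_iX+Z_i)$, with $\hat X_{-1}=Z_{-1}=0$. The coordinates of $\theta_ie_i$ converge to
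\[
(X-\hat X_i)/\chi(\gamma_i)+Z_i .
\]
Gaussian integration by parts gives $\E(X-\hat X_i)Z_j=-\gamma_{\min(i,j)}\chi(\gamma_i)$. The sequence $Z_i$ has independent increments, so $\gamma_iX+Z_i$ is sufficient for $X$ given the observations up to $i$. Hence $\E(X-\hat X_i)(X-\hat X_j)=\chi(\gamma_i)$ for $j\le i$. It follows that, for $j\le t$,
\[
K^{-1}e_t\cdot\nu^j\to0,\qquad
K^{-1}e_t\cdot e_j\to\frac{1/\chi(\gamma_j)-\gamma_j}{\theta_t\theta_j}=\frac1{\theta_t}.
\]
Using (H) as before,
\[
O^Te_t=\frac{\theta_{t-1}}{\theta_t}\,O^Te_{t-1}+\frac{(\theta_t-\theta_{t-1})^{1/2}}{\theta_t}\,g'+o(\sqrt K),
\]
with another independent Gaussian vector $g'$. This proves $(\mathrm{II}_t)$. The theorem follows from $(\mathrm I_t)$.
\end{proof}

\section{Example}

We apply the results to three spectra. In each case width one suffices. Therefore $\gamma_t$ is also the exact optimum for a total of $t$ products with $R$.

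In the basic model, the entries of $S$ are independent Gaussians of variance $1/N$. The spectrum is the Marchenko--Pastur law, which has $u_k=1$ and $v_k=\beta$ for all $k$. All levels coincide, and (\ref{main}) collapses to
\[
\gamma_t=\frac1{\sigma^2+\beta\chi(\gamma_{t-1})}.
\]
Algorithm (\ref{alg}) becomes that of \cite{Kabashima} with deterministic variances, and we recover the optimality result of \cite{CMW,MW} for this channel. The one-step memory of AMP reflects the periodicity of the continued fraction.

For $\beta>1$, tight frames, or Welch bound equality sequences, have $\rho=(1-\beta^{-1})\delta_0+\beta^{-1}\delta_\beta$. Here $u_0=1$, $v_0=\beta-1$ and $u_1=0$, so
\[
\gamma_t=\frac1{\sigma^2+(\beta-1)/\theta_{t-1}}.
\]
This spectrum maximizes $\gamma_t$ for every $t$ among all spectra with mean $1$ and $\rho(\{0\})\ge1-\beta^{-1}$. Indeed, it maximizes $F_\infty$ by Jensen's inequality, and it attains the upper bound in (\ref{sandwich}). The claim follows by induction on $t$. Kitagawa and Tanaka \cite{KT} found the same spectrum optimal for the replica value of the mutual information.

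Finally, consider the spectrum that \cite{TUK} obtained for groups of orthogonal sequences at load $1<\beta<2$:
\[
\rho=\frac{\beta-1}\beta\,\delta_0+\frac{2-\beta}\beta\,\delta_1+\frac{\beta-1}\beta\,\delta_2 .
\]
As they do, we take the eigenbasis to be Haar distributed; we make no claim about their Walsh--Hadamard construction itself. The coefficients are
\[
u_0=1,\qquad v_0=\frac{2(\beta-1)}\beta,\qquad u_1=\frac{2-\beta}\beta,\qquad v_1=1,\qquad u_2=0 .
\]
With $\tau_n=\sigma^2+1/\theta_{n-1}$, the optimal performance obeys a two-step recursion:
\[
\gamma_0=\frac1{\sigma^2+v_0},\qquad
\gamma_{n+1}=\frac1{\sigma^2+v_0\chi_{1,n}},\qquad
\chi_{1,n}=\frac1{\theta_n+u_1/\tau_n}.
\]

Since $u_2=0$, (\ref{omega}) gives $\Omega_2^t=0$. We may thus set $a_{2,n}=0$ and $h_{2,n}=0$ in (\ref{alg}) without changing $h_{0,t}$. Put $s_n=S^Tr-Rx_n$. Using $1+v_0+u_1=2$, the algorithm reduces to $h_{0,0}=\gamma_0S^Tr$ and
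\[
h_{0,n+1}=\gamma_{n+1}\chi_{1,n}\Big(Y_n+\theta_nx_n+\frac{u_1}{\tau_n}x_{n-1}\Big),\qquad
Y_n=\theta_ns_n+\frac{(2I-R)s_{n-1}}{\tau_n}.
\]
The vectors $s_n$ lie in the range of $R$, on which $(I-R)(2I-R)=0$. Hence $(I-R)Y_n=\theta_n(I-R)s_n$, and this also holds for $n=-1$ if we put $Y_{-1}=S^Tr$. Eliminating $(I-R)s_{n-1}$ gives
\[
Y_n=\Big(\theta_n+\frac1{\tau_n}\Big)S^Tr+\frac{Y_{n-1}}{\tau_n\theta_{n-1}}
-R\Big(\theta_nx_n+\frac{x_{n-1}}{\tau_n}+\frac{Y_{n-1}}{\tau_n\theta_{n-1}}\Big).
\]
This iteration uses one product with $R$ per update, like the heuristic of \cite{TUK}. By Theorems~\ref{th:lower} and~\ref{th:alg}, in the large system limit no detector has a lower error after the same number of updates.

\section{Summary}

Under (A1) and (A2), we have found the least mean square error, and for binary symbols the least bit error rate, that can be reached in a fixed number of rounds of matrix--vector multiplication as $K\to\infty$. They are given by the continued fraction (\ref{main}) and attained by algorithm (\ref{alg}). The same formula yields the exact rate at which this optimum approaches the least solution of the equation of \cite{TUK}.

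Two questions remain open. If all products are counted instead of rounds, our results give the exact optimum for the three spectra above, but only bounds in general. Proposition~\ref{pr:width} shows that the two problems differ. The proofs also use the Haar distribution of the eigenbasis, and we have not shown that (\ref{alg}) performs in the same way on structured sequences.

\end{document}
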